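# Offline Policy Optimization Is Almost as Hard as Evaluating Every Policy, for Symmetric Convex Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most methods for offline contextual bandits evaluate policies and then optimize the estimates. We ask whether a learner can do much better by skipping the evaluation. We assume finite but arbitrarily large context and action spaces, bounded rewards, a known context distribution and logging policy, and a learner that outputs a policy from the given class. For every symmetric convex class containing the mean reward, we prove that the minimax error of estimating all differences between policy values from $n$ samples is at most $O(\log n)$ times the minimax regret. The constant is universal, and no coverage condition is needed. A moment-matching uncertainty set attains the bound, with features whose existence we prove but which we do not compute efficiently. For the radius of such sets, the logarithm is tight up to a factor $\log\log n$. Evaluation itself can be harder than optimization by a factor of order $\log\log n/\log\log\log n$. For convex classes without symmetry and with means in $[-1/2,1/2]$, evaluation is equivalent, up to logarithms in error and sample size, to finding the best and the worst policy under known action costs.

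## 1 INTRODUCTION

In an offline contextual bandit, a learner receives contexts, actions and rewards recorded under a logging policy, and must choose a new policy without further interaction. The log may say a great deal about some policies and almost nothing about others.

The usual approach to off-policy optimization (OPO) goes through off-policy evaluation (OPE). One estimates policy values, often conservatively, and optimizes the estimates (Dudík et al., 2011; Swaminathan and Joachims, 2015; Jin et al., 2021). The DROPO method of Yang et al. (2023) is a distributionally robust example. It restricts the reward model to an uncertainty set that matches feature moments of the log, and then takes a policy gradient step. The user chooses the features. The guarantee is approximate stationarity under a uniform bound on density ratios, which leaves open how this design compares with the best possible learner.

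There is reason to doubt the design. An optimizer has to find only one good policy, and it may ignore all the others. It may also use statistics of the log that are not empirical moments. This raises our question: *can a policy be learned much more accurately than the policy class can be evaluated, or than any moment-matching set can certify?*

We show that it cannot when the reward class is symmetric and convex. Throughout, the spaces are finite, the rewards are bounded, the context distribution and logging policy are known, and the learner must output a member of the policy class $\Pi$.

The closest classical result concerns a single linear functional on a convex class, for which a two-point lower bound is nearly attained by a linear estimator (Donoho, 1994; Juditsky and Nemirovski, 2009). A union bound extends this to many policies at the cost of a power of $\log|\Pi|$, which is typically polynomial in the number of policy parameters. Our comparison does not depend on $\Pi$.

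We make four contributions in this setting.

- **Equivalence.** For symmetric convex reward classes, the minimax error of evaluating all value differences is $O(\log n)$ times the minimax regret. If the evaluator receives $n^{1+\alpha}$ samples, the factor is $O(1+1/\alpha)$ (Theorem 4.2).
- **Optimality of moment matching.** For the same classes, suitable features attain this bound. One robust policy then competes with a whole list of policy classes, each at its own minimax regret up to logarithms (Theorem 4.4). These are statistical results, with no claim of efficient computation.
- **General convex classes.** Without symmetry, and with means in $[-1/2,1/2]$, a similar equivalence holds if the optimizer must handle known costs and both signs of the objective (Theorem 4.6).
- **Separations.** The logarithm is nearly tight for the radius of moment-matching sets, and no constant factor relates evaluation to optimization (Theorems 5.1 and 5.2).

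## 2 RELATED WORK

**OPE in Contextual Bandits** Wang et al. (2017) study the minimax error for one target policy. Kallus (2018) chooses weights that balance a reward class, in the spirit of minimax linear estimation. Yin et al. (2021) use uniform evaluation to obtain near-optimal learning in tabular Markov decision processes. These works evaluate policies directly or pass from evaluation to learning. We prove a converse for arbitrary policy classes.

**OPO in Contextual Bandits** Pessimism has minimax guarantees in tabular and linear models (Rashidinejad et al., 2021; Jin et al., 2021; Li et al., 2022). For convex classes of $K$-armed offline bandits, the preprint *Decision-Entropy Modulus* (arXiv:2612.44285) shows that the offline decision-estimation coefficient determines the minimax regret up to $\Theta(\log K)$, and develops a sharper complexity measure. We do not claim the first characterization of minimax regret. Our subject is its relation to evaluation and to moment matching. In classification, Yang (1999) shows that learning and regression have the same rates for many rich classes, while margin conditions allow faster learning (Audibert and Tsybakov, 2007).

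**Distributionally Robust Learning** Moment constraints on a conditional distribution were developed for covariate shift by Liu and Ziebart (2014) and Chen et al. (2016). The related polyhedral estimator of Juditsky and Nemirovski (2020) is nearly minimax for structured signal sets and norms, and is efficiently computable there. Our result covers every symmetric convex reward class and every policy class, but gives up efficiency.

Our proofs borrow the control of selection bias by mutual information (Russo and Zou, 2016), mixtures of exponential tests (Robbins, 1970), localized PAC-Bayes bounds (Catoni, 2007), and the gain from averaging two predictors under squared loss (Audibert, 2007). The step we believe to be new is the iteration of posterior means in Lemma A.3.

## 3 PROBLEM SETUP

The context space $\mathcal X$ and action space $\mathcal A$ are finite. Their sizes appear in none of our bounds. The context distribution $P_x$ and logging policy $\beta$ are known, and $\beta$ may give some actions probability zero. Write $z=(x,a)$ and $\nu(z)=P_x(x)\beta(a|x)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ denote the inner product and norm of $L^2(\nu)$.

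The log consists of independent pairs $(z_i,y_i)$ with $z_i\sim\nu$, $y_i\in[-1,1]$ and $\mathbb E[y_i|z_i]=r(z_i)$. The mean reward $r$ belongs to a known nonempty compact set $\mathcal F\subseteq[-1,1]^{\mathcal X\times\mathcal A}$. Suprema over $r$ also range over all reward distributions with that mean.

Let $\Pi$ be a nonempty closed set of policies. Define
$$V_f(\pi)=\mathbb E_{x\sim P_x,\,a\sim\pi(\cdot|x)}f(x,a),\qquad \|f\|_\Pi=\max_{\pi,\pi'\in\Pi}\big(V_f(\pi)-V_f(\pi')\big).$$
The second quantity is a seminorm in $f$.

**Optimization and evaluation** The minimax regret from $n$ samples is
$$R_n=\inf_{\hat\pi}\sup_{r\in\mathcal F}\mathbb E\Big[\max_{\pi\in\Pi}V_r(\pi)-V_r(\hat\pi)\Big],$$
where $\hat\pi$ takes values in $\Pi$ and may be randomized. The minimax error of uniform evaluation is
$$E_n=\inf_{\hat V}\sup_{r\in\mathcal F}\mathbb E\max_{\pi,\pi'\in\Pi}\big|\hat V(\pi)-\hat V(\pi')-V_r(\pi)+V_r(\pi')\big|,$$
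where $\hat V$ is a continuous function on $\Pi$ computed from the log. We use differences because a common shift of all values does not affect regret. Maximizing $\hat V$ shows that $R_n\le E_n$.

The letter $C$ denotes a positive universal constant that may change between occurrences.

## 4 FROM POLICY OPTIMIZATION TO POLICY EVALUATION

We first define the uncertainty sets and state the main comparison. We then apply it to biased logs and treat classes without symmetry.

### 4.1 Moment-Matching Uncertainty Sets

Given features $\phi:\mathcal X\times\mathcal A\to\mathbb R^m$ and $N$ samples, define
$$\Delta_\phi(f)=\Big\|\mathbb E_\nu[f\phi]-\frac1N\sum_{i=1}^Ny_i\phi(z_i)\Big\|_\infty,\qquad \Sigma(\phi,\lambda)=\{f\in\mathcal F:\Delta_\phi(f)\le\lambda\}.$$
These are the reward–feature constraints of Yang et al. (2023), imposed on the class $\mathcal F$. We do not use their log-loss objective or their gradient updates.

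Call $\phi$ *admissible* if $\sup_{r\in\mathcal F}\mathbb E\,\Delta_\phi(r)\le1$. The best radius that moment matching can certify is
$$M_N=\inf_{\phi\text{ admissible}}\ \sup\big\{\|f\|_\Pi:\ f\in\mathcal F,\ \|\mathbb E_\nu[f\phi]\|_\infty\le1\big\},$$
where the number of features is any finite number.

### 4.2 Optimality of Moment Matching

**Assumption 4.1.** *The class $\mathcal F$ is convex, and $\mathcal F=-\mathcal F$.*

Examples include the class of all bounded rewards and its intersection with any linear model, Hölder ball or kernel ball.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Let $N\ge n\ge1$ and*
$$\rho=1+\frac{\log n}{\log(2N/n)}.$$
*There is a finite feature map $\phi$, chosen before seeing the data, with the following properties.*

*(a) With $N$ samples, $\mathbb P(\Delta_\phi(r)>8s)\le2e^{-s}$ for all $r\in\mathcal F$ and $s\ge1$.*

*(b) Every $f\in\mathcal F$ satisfies $\|f\|_\Pi\le62\rho R_n\max\{1,\|\mathbb E_\nu[f\phi]\|_\infty\}$.*

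*Moreover,*
$$R_N\ \le\ E_N\ \le\ 4M_N\ \le\ C\rho R_n. \tag{4.1}$$

The proof is in Appendix A.2.

**Remark 4.3.** For $N=n\ge2$, the three quantities $R_n$, $E_n$ and $M_n$ agree up to $C\log n$. The evaluator in the proof is one reward model, $\hat r\in\arg\min_{f\in\mathcal F}\Delta_\phi(f)$, used for every policy. Its greedy policy is therefore minimax optimal up to $C\log n$. Taking $N=\lceil n^{1+\alpha}\rceil$ gives $E_N\le C(1+1/\alpha)R_n$.

The proof rests on the following experiment. Draw a reward function from a prior that no fixed moment test distinguishes from zero. Simulate $n$ samples, and replace the reward function by its posterior mean. Then repeat with the new prior and a fresh simulation. Each round lowers the expected policy seminorm by at most $2R_n$, and contracts the expected squared $L^2$ norm geometrically. After $O(\log n)$ rounds almost nothing remains, so the original seminorm was $O(R_n\log n)$. Minimax duality turns this statement about priors into features.

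### 4.3 Robust Policy Optimization with Biased Logs

If $\Pi$ contains poorly covered policies, its minimax regret can be large. We would still like to compete with its well covered members. Let $\Pi_1,\dots,\Pi_J$ be closed policy classes that share a reference policy $\pi_0$, and let $R_n(\Pi_j)$ be the minimax regret of class $j$.

**Algorithm 1** Robust policy optimization by moment matching

1. For each $j$, take the features $\phi_j$ of Theorem 4.2 for $\Pi_j$, with $N=n$.
2. Set $\lambda_j=8\log(4j^2/\delta)$ and $\Sigma=\bigcap_j\Sigma(\phi_j,\lambda_j)$.
3. If $\Sigma$ is empty, return $\pi_0$. Otherwise return
$$\hat\pi\in\arg\max_{\pi\in\bigcup_j\Pi_j}\ \min_{f\in\Sigma}\big(V_f(\pi)-V_f(\pi_0)\big).$$

**Theorem 4.4.** *Suppose Assumption 4.1 holds, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $j$ and all $\pi\in\Pi_j$,*
$$V_r(\pi)-V_r(\hat\pi)\le C\log n\,\log(4j^2/\delta)\,R_n(\Pi_j).$$

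The proof is in Appendix A.2. For example, let $\Pi_j$ consist of $\beta$ and the policies of $\Pi$ with density ratio at most $2^j$. One policy then nearly matches the minimax regret at every listed coverage level.

### 4.4 Convex Classes without Symmetry

Without symmetry, one policy may be optimal for every reward in the class. Optimization is then trivial even when evaluation is impossible. The equivalence returns if the optimizer must solve a larger family of problems.

Let $R_n^\pm$ be the supremum, over known costs $c\in\mathcal F$ and signs $\sigma\in\{-1,1\}$, of the minimax regret for maximizing $\sigma V_{r-c}$ over $\Pi$. As before, $R_n^\pm\le E_n$.

**Assumption 4.5.** *The class $\mathcal F$ is convex, and its members take values in $[-1/2,1/2]$.*

**Theorem 4.6.** *Under Assumption 4.5, for $n\ge2$ and $N\ge Cn\log^2n$,*
$$E_N\le C\log n\cdot R_n^\pm .$$

The estimator refits a reward model on $O(\log n)$ disjoint batches. It is described and analyzed in Appendix A.3.

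## 5 SEPARATIONS

Our first construction shows that the last inequality in (4.1) is nearly tight for $N=n$.

**Theorem 5.1.** *For every sufficiently large $n$, there is a two-action problem satisfying Assumption 4.1 with*
$$M_n\ge\frac14\qquad\text{and}\qquad R_n\le E_n\le\frac{C\log\log n}{\log n}.$$

Thus the worst ratio $M_n/R_n$ lies between $\log n/(C\log\log n)$ and $C\log n$. The evaluator in this example uses products of rewards from pairs of samples.

Our second construction separates optimization from every method of evaluation.

**Theorem 5.2.** *Let $N\ge n\ge3$ and $k\ge2$ be integers such that*
$$\Big(Ck^3\big(\log(2N/n)+\log\log n\big)\Big)^k\le\log n .$$
*There is a two-action problem with uniform logging and $\mathcal F=[-1,1]^{\mathcal X\times\mathcal A}$ for which $E_N>0$ and $E_N\ge(k/28)R_n$.*

For $N=n$, the ratio is at least of order $\log\log n/\log\log\log n$. For any fixed $k$, the separation persists when $N/n$ is any fixed power of $\log n$. The optimizer in this example exploits the few contexts that happen to be logged unusually often. Both theorems are proved in Appendix B.

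**Remark 5.3.** Three of our restrictions cannot simply be dropped. In the first two examples there is one context, $\Pi$ consists of the actions $0$ and $1$, and only action $0$ is logged.

- *Symmetry.* If $\mathcal F=\{f:f(0)=0,\ f(1)\in[0,1]\}$, then $R_n=0$ and $E_n\ge1/2$.
- *Convexity.* If $\mathcal F=\{f:|f(0)|=1,\ |f(1)|\le1\}$, one sample identifies an optimal action, while $E_n\ge1$.
- *Output in $\Pi$.* Take $2n$ equally likely contexts, uniformly logged actions $\pm1$, unrestricted rewards, and $\Pi=\{\pi:|\mathbb E_\pi[a|x]|\le\eta\text{ for all }x\}$ with $\eta\le1$. At least half of the contexts are unseen, so independent random signs give $E_n\ge\eta/2$. Now consider the policy that sets $\mathbb E_\pi[a|x]=a_iy_i$ using the first sample at $x$, and is uniform at unseen contexts. With $u(x)=(r(x,1)-r(x,-1))/2$, its regret against $\Pi$ is at most $\mathbb E_x[\eta|u|-u^2/3]\le\eta^2$.

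## 6 CONCLUSION AND FUTURE WORK

In the setting of Section 3, with a symmetric convex reward class, skipping evaluation can improve the minimax regret by at most a logarithmic factor. Moment matching with suitable features loses no more than this factor.

We have not determined the worst ratio $E_n/R_n$. It lies between orders $\log\log n/\log\log\log n$ and $\log n$. It is also open for which classes the features can be computed efficiently, and what holds when the logging policy is unknown.

## A THEORETICAL ANALYSIS OF THE UPPER BOUNDS

We use the Donsker–Varadhan inequality
$$\mathbb E_{\mu'}h\le \mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^h. \tag{A.1}$$
We also use the following consequence of $e^v\le1+v+v^2$ on $[-1,1]$:
$$\mathbb E\,e^{X-\mathbb EX}\le e^{\mathbb EX^2}\qquad\text{if }|X|\le1. \tag{A.2}$$

### A.1 Iterating the Posterior Mean

We treat both assumptions together. Under Assumption 4.1, put $R=R_n$ and let the only *center* be $c=0$. Under Assumption 4.5, put $R=R_n^\pm$ and let every $c\in\mathcal F$ be a center.

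Let $P_f$ be the law of $n$ samples with rewards in $\{-1,1\}$ and mean $f$. The chi-square divergence between signs with means $v$ and $w$ is $(v-w)^2/(1-w^2)$. Hence, for every $f\in\mathcal F$ and every center $c$,
$$\|f-c\|_2\le1,\qquad \mathrm{KL}(P_f\|P_c)\le2n\|f-c\|_2^2. \tag{A.3}$$

**Lemma A.1.** *Let $D$ be a random element of $\mathcal F$, let $S\sim P_D$, and put $D'=\mathbb E[D|S]$. For every center $c$,*
$$\mathbb E\|D-c\|_\Pi\le\mathbb E\|D'-c\|_\Pi+2R.$$

*Proof.* Put $h(f)=\max_{\pi\in\Pi}V_f(\pi)$, so that $\|f\|_\Pi=h(f)+h(-f)$. Every learner satisfies
$$\mathbb EV_{D-c}(\hat\pi)=\mathbb EV_{D'-c}(\hat\pi)\le\mathbb Eh(D'-c).$$
The Bayes regret is at most the minimax regret, so $\mathbb Eh(D-c)\le\mathbb Eh(D'-c)+R$.

The same argument applies to the negated objective, whose minimax regret is also at most $R$. Under Assumption 4.5 this holds by definition. Under Assumption 4.1 it follows by negating all observed rewards. Adding the two inequalities proves the claim. ∎

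**Lemma A.2.** *For every $f\in\mathcal F$ and every center $c$,*
$$\|f-c\|_\Pi\le8R+16R\sqrt n\,\|f-c\|_2.$$

*Proof.* Suppose $c'$ is a center and $c'\pm u\in\mathcal F$. Apply Lemma A.1 to $D=c'+\sigma u$ with a uniform sign $\sigma$. Then $D'-c'=u\,\mathbb E[\sigma|S]$. By Pinsker's inequality and (A.3),
$$\mathbb E\big|\mathbb E[\sigma|S]\big|=\mathrm{TV}(P_{c'+u},P_{c'-u})\le2\sqrt n\|u\|_2.$$
Thus $\|u\|_\Pi\le4R$ whenever $\sqrt n\|u\|_2\le1/4$. Shrinking $u$ if necessary gives $\|u\|_\Pi\le4R(1+4\sqrt n\|u\|_2)$ in general.

Under Assumption 4.1, take $c'=0$ and $u=f$. Under Assumption 4.5, take $c'=(f+c)/2$ and $u=(f-c)/2$. ∎

Define the gain in squared error from moving $c$ to $g$:
$$G_f(c,g)=\|f-c\|_2^2-\|f-g\|_2^2=2\langle f-c,g-c\rangle-\|g-c\|_2^2 .$$
It is affine in $f$. Fix $N\ge n$ and set
$$t=4N,\qquad k=\Big\lceil\frac{\log n}{\log(2N/n)}\Big\rceil,\qquad\varepsilon=(2k+29)R\le31\rho R .$$

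**Lemma A.3.** *Let $c$ be a center, and let $D$ be a random element of $\mathcal F$ such that*
$$\mathbb E\exp\big(tG_D(c,g)\big)\le e\qquad\text{for all }g\in\mathcal F. \tag{A.4}$$
*Then $\mathbb E\|D-c\|_\Pi\le(2k+28)R$.*

*Proof.* Put $D_0=D$. Given $D_j$, draw $S_j\sim P_{D_j}$ and define $D_{j+1}=\mathbb E[D_j|S_j]$. The conditioning is on $S_j$ alone. Each $D_j$ lies in $\mathcal F$ by convexity, and satisfies (A.4) by Jensen's inequality.

Let $\mu_j$ be the law of $D_j$, and put $e_j=\mathbb E\|D_j-c\|_2^2$. Fix a value of $S_j$, which fixes $g=D_{j+1}$. The posterior expectation of $G_{D_j}(c,g)$ is $\|g-c\|_2^2$. By (A.1) and (A.4),
$$t\|D_{j+1}-c\|_2^2\le\mathrm{KL}\big(\mu_j(\cdot|S_j)\,\|\,\mu_j\big)+1 .$$
The expected divergence is the mutual information $I(D_j;S_j)$. It is at most $\mathbb E\,\mathrm{KL}(P_{D_j}\|P_c)\le2ne_j$. Therefore $e_{j+1}\le(2ne_j+1)/t$. Since $e_0\le1$ and $2n/t\le1/2$,
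$$e_k\le\Big(\frac n{2N}\Big)^k+\frac2t\le\frac3{2n}.$$
Lemma A.2 now gives $\mathbb E\|D_k-c\|_\Pi\le28R$. Applying Lemma A.1 to each of the $k$ rounds completes the proof. ∎

**Proposition A.4.** *For every center $c$, there is a finitely supported probability distribution $Q_c$ on $\mathcal F$ such that*
$$\|f-c\|_\Pi\le\varepsilon\max\Big\{1,\ \log\mathbb E_{g\sim Q_c}e^{tG_f(c,g)}\Big\}\qquad\text{for all }f\in\mathcal F.$$

*Proof.* If $R=0$, the left side vanishes by Lemma A.2. Otherwise let $K=\{f\in\mathcal F:\|f-c\|_\Pi\ge\varepsilon\}$. We may assume that this compact set is nonempty.

By Lemma A.3, for every probability measure $\mu$ on $K$ there is $g\in\mathcal F$ with $\int e^{tG_f(c,g)}d\mu(f)>e$. For fixed $g$, this is a weakly open condition on $\mu$. The probability measures on $K$ form a weakly compact set, so finitely many $g$ suffice. The minimax theorem gives a distribution $Q_c$ on this finite set such that
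$$\Psi_c(f):=\mathbb E_{g\sim Q_c}e^{tG_f(c,g)}>e\qquad\text{for all }f\in K.$$

The function $\log\Psi_c$ is convex, and $\log\Psi_c(c)\le0$. Given $f\in\mathcal F$, put $s=\max\{1,\log\Psi_c(f)\}$ and $f'=c+(f-c)/s\in\mathcal F$. Then $\log\Psi_c(f')\le1$, so $f'\notin K$. This means $\|f-c\|_\Pi\le s\varepsilon$. ∎

### A.2 Construction of the Features

*Proof of Theorem 4.2.* If $R_n=0$, take $\phi=0$ and use Lemma A.2. Assume now that $R_n>0$. For a signed measure $u$ on $\mathcal X\times\mathcal A$, write $u(g)=\sum_zu(z)g(z)$ and define
$$\Psi(u)=\mathbb E_{g\sim Q_0}\exp\big(2t\,u(g)-t\|g\|_2^2\big),\qquad B=\{u:\Psi(u)\le e,\ \Psi(-u)\le e\}.$$
The set $B$ is closed, convex and symmetric, and it contains $0$.

If $f\in\mathcal F$ and $\|f\|_\Pi\ge2\varepsilon$, Proposition A.4 shows that the measure $f\nu$ lies outside $B$. By separation, there is a function $\psi$ with
$$\sup_{u\in B}|u(\psi)|\le1<\langle f,\psi\rangle .$$
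The set of such $f$ is compact, so finitely many functions $\psi$ separate all of them. Let these be the coordinates of $\phi$, and take $\phi=0$ if there are no such $f$.

For (b), divide $f$ by $\max\{1,\|\mathbb E_\nu[f\phi]\|_\infty\}$. The result lies in $\mathcal F$ and is separated by no feature. Its seminorm is therefore below $2\varepsilon\le62\rho R_n$.

For (a), let $\xi=N^{-1}\sum_iy_i\delta_{z_i}-r\nu$. By (A.2), $\mathbb Ee^{\pm N\xi(g)}\le e^{N\|g\|_2^2}$ for every $g\in\mathcal F$. Since $t=4N$, this gives $\mathbb E\Psi(\pm\xi/8)\le1$. By Markov's inequality, both $\Psi(\xi/8)$ and $\Psi(-\xi/8)$ are at most $e^s$ with probability at least $1-2e^{-s}$. On this event, convexity of $\log\Psi$ and $\Psi(0)\le1$ give $\xi/(8s)\in B$. Hence $\Delta_\phi(r)\le8s$.

Integrating (a) gives $\mathbb E\Delta_\phi(r)\le8(1+2/e)<14$. So $\phi/14$ is admissible, and (b) yields $M_N\le14\cdot62\,\rho R_n$.

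It remains to prove $E_N\le4M_N$. Take any admissible $\phi$, and let $M$ be the supremum that it attains in the definition of $M_N$. Let $\hat r$ minimize $\Delta_\phi$ over $\mathcal F$. Then $f=(\hat r-r)/2$ belongs to $\mathcal F$, and $\|\mathbb E_\nu[f\phi]\|_\infty\le\Delta_\phi(r)$. Scaling $f$ as above gives
$$\mathbb E\|\hat r-r\|_\Pi\le2M\,\mathbb E\max\{1,\Delta_\phi(r)\}\le4M .$$
Use the evaluator $\hat V=V_{\hat r}$. ∎

*Proof of Theorem 4.4.* By (a), we have $r\in\Sigma$ except with probability $\sum_j\delta/(2j^2)\le\delta$. Suppose $r\in\Sigma$. For any $f\in\Sigma$, applying (b) to $(f-r)/2$ gives
$$\|f-r\|_{\Pi_j}\le w_j:=C\lambda_j\log n\cdot R_n(\Pi_j).$$
For $\pi\in\Pi_j$, the definition of $\hat\pi$ then implies
$$V_r(\hat\pi)-V_r(\pi_0)\ge\min_{f\in\Sigma}\big(V_f(\pi)-V_f(\pi_0)\big)\ge V_r(\pi)-V_r(\pi_0)-w_j .\qquad∎$$

### A.3 Refitting without Symmetry

We prove Theorem 4.6. Use Proposition A.4 with its parameter $N$ equal to $n$, so that $t=4n$ and $\varepsilon\le C\log n\cdot R_n^\pm$. We seek a center $b$ for which $\mathbb E_{g\sim Q_b}e^{tG_r(b,g)}$ is small. The difficulty is that $Q_b$ changes with $b$.

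**A proposal distribution.** Define a random move from $b$ recursively, by choosing one of four options with equal probability:

1. Stay at $b$.
2. Draw a point from $Q_b$.
3. Make two independent moves in succession.
4. Make a move to some $g$, and return $(b+g)/2$.

The expected number of recursive calls is $3/4$, so the procedure stops almost surely. Let $H_b$ be the law of its output. This is a countably supported distribution on $\mathcal F$, and it dominates one quarter of the law of each option.

**Algorithm 2** Sequential refitting of the reward model

1. Set $J=\lceil\log_2(3t+2)\rceil$, $\eta=1/J$, $m=2592\,tJ$ and $t_j=t(1+\eta)^{J-j}$. Choose any $b_0\in\mathcal F$.
2. For $j=1,\dots,J$, take a fresh batch of $m$ samples. Draw $b_j=g$ with probability proportional to
$$H_{b_{j-1}}(g)\exp\Big(-\frac{t_j}m\sum_i(y_i-g(z_i))^2\Big).$$
3. Return $\hat V=V_{b_J}$.

The algorithm uses $Jm\le Cn\log^2n$ samples, and every $t_j\le3t$. Write $G=G_r$ and define
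$$\Phi_s(b)=\log\big(4\,\mathbb E_{g\sim H_b}e^{sG(b,g)}\big).$$
Option 1 shows that $\Phi_s\ge0$.

**Lemma A.5.** *For each $j$, $\ \mathbb E[\Phi_{t_j}(b_j)\mid b_{j-1}]\le\frac12\Phi_{t_{j-1}}(b_{j-1})+4$.*

*Proof.* Fix $b=b_{j-1}$, and put $s=t_j$ and $\Phi=\Phi_{(1+\eta)s}(b)$. Let $\hat G(g)$ be the batch average of $(y-b(z))^2-(y-g(z))^2$, whose mean is $G(g):=G(b,g)$. Define
$$\Gamma(g)\propto H_b(g)e^{sG(g)},\qquad\hat\Gamma(g)\propto H_b(g)e^{s\hat G(g)},\qquad L=\mathrm{KL}(\hat\Gamma\|\Gamma).$$
The algorithm samples from $\hat\Gamma$. The divergence $L$ is bounded because the losses are bounded.

Gains add along successive moves, and
$$G\big(b,(b+g)/2\big)=G(g)/2+\|g-b\|_2^2/4.$$
Option 3, option 4 and the inequality $\Phi_s(b)\ge0$ therefore give, in that order,
$$\mathbb E_\Gamma e^{\Phi_s(g)}\le16,\qquad\mathbb E_\Gamma e^{s\|g-b\|_2^2/4-sG(g)/2}\le4,\qquad\mathbb E_\Gamma e^{\eta sG(g)}\le e^{\Phi}.$$
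Apply (A.1) to each of these. The first gives
$$\mathbb E_{\hat\Gamma}\Phi_s(g)\le L+\log16, \tag{A.5}$$
and the other two give
$$s\,\mathbb E_{\hat\Gamma}\|g-b\|_2^2\le4(L+\log4)+\frac2\eta(L+\Phi)\le\frac6\eta(L+\Phi+1). \tag{A.6}$$

We next bound $\mathbb EL$. By Jensen's inequality,
$$L\le s\,\mathbb E_{\hat\Gamma}(\hat G-G)-s\,\mathbb E_\Gamma(\hat G-G),$$
and the last term has mean zero. Each summand of $\hat G(g)$ is at most $3|g(z)-b(z)|\le3$ in absolute value. Put $\lambda=4s/m\le1/3$. By (A.2),
$$\mathbb E\exp\big(\lambda m(\hat G(g)-G(g))-9\lambda^2m\|g-b\|_2^2\big)\le1 .$$
The distribution $\Gamma$ does not depend on the batch. Applying (A.1) with reference measure $\Gamma$, and then (A.6), yields
$$\mathbb EL\le\frac14\mathbb EL+\frac{36s}m\,s\,\mathbb E\,\mathbb E_{\hat\Gamma}\|g-b\|_2^2\le\frac14\mathbb EL+\frac14(\mathbb EL+\Phi+1).$$
The last step uses $m\ge864s/\eta$. Thus $\mathbb EL\le(\Phi+1)/2$, and (A.5) completes the proof. ∎

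Since $G\le1$, we have $\Phi_{t_0}(b_0)\le3t+2$. Iterating Lemma A.5 gives $\mathbb E\Phi_t(b_J)\le9$. By option 2, $\log\mathbb E_{g\sim Q_b}e^{tG(b,g)}\le\Phi_t(b)$ for every $b$. Proposition A.4 now gives $\mathbb E\|r-b_J\|_\Pi\le10\varepsilon$, which proves Theorem 4.6. ∎

## B PROOFS OF THE SEPARATIONS

The counts of a multinomial sample are negatively associated, and so are increasing functions of distinct counts (Dubhashi and Ranjan, 1998). In particular, their covariances are nonpositive, and their sums obey Hoeffding's inequality.

### B.1 The Logarithmic Cost of Moment Matching

We prove Theorem 5.1.

**Construction.** Let $K=C_0k^5$ for a large integer constant $C_0$, and put $d_i=K^i$ for $1\le i\le k$. Choose the largest $k$ with $kd_k\le n$. Then $k\ge\log n/(C\log\log n)$.

A *path* is a tuple $p=(c_1,\dots,c_k)$ with $c_i\in\{-1,1\}^{d_i}$. Its *node* at level $i$ is $v_i=(c_1,\dots,c_{i-1})$. There are at most $e^{2d_i/K}$ nodes at level $i$.

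A context consists of a uniform level $i$ and, independently for each node $v$ of that level, a uniform index $j_v\in[d_i]$ and a uniform sign $s_v$. The actions are $0$ and $1$, and $\beta(1|x)=kd_i/(2n)$. Call a sample *active* if its action is $1$. A sample is active at level $i$ with probability $d_i/(2n)$.

For a context of level $i$, define $f_p(x,0)=0$ and $f_p(x,1)=s_{v_i}c_i(j_{v_i})$. Let
$$\mathcal F=\Big\{\sum_p\theta_pf_p:\ \sum_p|\theta_p|\le1\Big\}.$$
The policy $\pi_p$ plays action $1$ exactly when $f_p(x,1)=1$, and $\Pi$ consists of these policies.

Given $r=\sum_p\theta_pf_p$ and a node $v$ of level $i$, let $g_v\in\mathbb R^{d_i}$ be the sum of $\theta_pc_i$ over the paths through $v$. Equip $\mathbb R^{d_i}$ with the averaged inner product $(\cdot,\cdot)$ and its norm $|\cdot|$. Then
$$r(x,1)=\sum_vs_vg_v(j_v),\qquad V_r(\pi_p)=\frac1{2k}\sum_{i=1}^k(g_{v_i},c_i). \tag{B.1}$$
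In particular $\|f_p\|_\Pi\ge1/2$, as we see by comparing $p$ with a path that begins with $-c_1$.

**Lower bound on $M_n$.** Draw a uniform path $p$ independently of $z_1,\dots,z_n$. Call an active sample of level $i$ *fresh* if no earlier active sample of that level has the same $j_{v_i}$. Given $p$ and an active $z_l$, sample $l$ is fresh with probability
$$\gamma_l=\big(1-1/(2n)\big)^{l-1}\ge1/2.$$
If it is fresh, set $y_l=f_p(z_l)$ with probability $1/(2\gamma_l)$. In all other cases let $y_l$ be an independent uniform sign.

At level $i$, the planted rewards use distinct coordinates of $c_i$, and $c_i$ is independent of the earlier levels. So the rewards are independent uniform signs given $z_1,\dots,z_n$, and the log has law $P_0$. On the other hand, $\mathbb E[y_l|p,z_l]=f_p(z_l)/2$. For admissible $\phi$, Jensen's inequality gives
$$\mathbb E_p\big\|\mathbb E_\nu[(f_p/2)\phi]\big\|_\infty\le\mathbb E\,\Delta_\phi(0)\le1 .$$
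Some $f_p/2$ is therefore feasible in the definition of $M_n$, and $M_n\ge1/4$.

**Upper bound on $E_n$.** Fix a node $v$ of level $i$. For each $j\in[d_i]$, consider the first two active samples of that level with $j_v=j$. Multiply their values of $s_vy$, and use zero if there are fewer than two. Let $T_v$ be the average of these products over $j$. Then $\mathbb ET_v=\gamma|g_v|^2$, where
$$\gamma=\mathbb P\big(\mathrm{Bin}(n,1/(2n))\ge2\big)\ge1/C.$$

Apply Hoeffding's inequality first conditionally on the assignment of samples to indices, and then to the conditional mean. This gives
$$\mathbb P\big(\big|T_v-\gamma|g_v|^2\big|>\gamma/k^2\big)\le4e^{-d_i/(Ck^4)}.$$
Flag $v$ if $T_v\ge2\gamma/k^2$. For large $C_0$, a union bound shows that, except with probability $1/k$, every flagged node has $|g_v|\ge1/k$ and every unflagged node has $|g_v|\le2/k$.

For a node $(v,c)$ of level $i+1$, estimate $(g_v,c)$ by $(2/d_i)\sum y\,s_vc(j_v)$, where the sum is over active samples of level $i$. This estimate is unb iased, with variance at most $2/K$. The norms $|g_w|$ sum to at most one at each level, so at most $k^2$ nodes $w$ have $|g_w|\ge1/k$. By Chebyshev's inequality, the estimates for all these nodes have error at most $1/k$, except with probability $1/k$.

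Define $\hat V(\pi_p)$ from (B.1) by using the estimate of term $i<k$ when $v_{i+1}$ is flagged, and zero for every other term. Clip the result to $[-1,1]$.

To bound the omitted terms, let $\tau_i$ be the sum of $\theta_{p'}$ over paths that agree with $p$ in their first $i$ blocks. Let $\ell_i$ be the sum of $|\theta_{p'}|$ over paths that first differ from $p$ in block $i$. Then
$$\sum_i\ell_i\le1,\qquad|g_{v_i}-\tau_ic_i|\le\ell_i,\qquad|\tau_i-\tau_{i+1}|\le\ell_{i+1}.$$
Consequently $|g_{v_i}|\le|g_{v_{i+1}}|+\ell_i+2\ell_{i+1}$.

Outside the two exceptional events, the omitted terms with $i<k$ total at most $2+3$ in absolute value. The last term contributes at most one, and the estimation errors total at most one. Thus $|\hat V(\pi_p)-V_r(\pi_p)|\le7/(2k)$ for every $p$, and $E_n\le C/k$. ∎

### B.2 Optimization Can Be Easier than Evaluation

We prove Theorem 5.2.

**Construction.** There are $d=2N$ equally likely contexts and two uniformly logged actions $\pm1$. Put $u(x)=(r(x,1)-r(x,-1))/2$, so that $\mathbb E[ay|x]=u(x)$. Starting from $s_0=\lfloor d/16\rfloor$, and writing $L_i=\log(d/s_i)$, define for $1\le i\le k$
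$$m_i=\lceil2k^2(L_{i-1}+\log k)\rceil,\qquad p_i=\mathbb P\big(\mathrm{Bin}(n,1/d)\ge m_i\big),\qquad s_i=\lfloor s_{i-1}p_i/4\rfloor .$$

Let $\Lambda=\log(2N/n)+\log\log n$. The hypothesis, with a large constant, forces $n$ to be large and $k\le\log n$. As long as $L_{i-1}\le\frac12\log n$, we have
$$m_i\le3k^3L_{i-1}\le n,\qquad p_i\ge\frac12\Big(\frac n{m_id}\Big)^{m_i}.$$
Hence $\log\big(8d/(s_{i-1}p_i)\big)\le Ck^3\Lambda L_{i-1}$. Induction and the hypothesis show that this quantity is at most $\frac12\log n$ for all $i\le k$, and that it bounds $L_i$. Together with Markov's inequality $p_i\le1/m_i$, this gives
$$s_i\ge k,\qquad s_{i-1}p_i/8\le s_i\le s_{i-1}/k. \tag{B.2}$$

A policy is specified by sets of contexts $S_1,\dots,S_k$ with $|S_i|=s_i$, through
$$\mathbb E_\pi[a|x]=\frac{s_k}k\sum_{i=1}^k\frac{\mathbf 1\{x\in S_i\}}{s_i}\in[0,1].$$
Put $\kappa=s_k/d$. Up to a term that does not depend on the policy, its value is
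$$\frac\kappa k\sum_{i=1}^k\frac1{s_i}\sum_{x\in S_i}u(x).$$

**Evaluation.** Let $r(x,a)=a\,u(x)$ with independent uniform signs $u(x)$. Given $N$ samples, draw an independent copy $r'$ from the posterior. At least $d/2$ contexts are unseen. At each of them, $u-u'$ independently takes each of the values $2$ and $-2$ with probability $1/4$.

By Chebyshev's inequality, both values occur at least $d/16$ times with probability at least $1/2$. On this event $\|r-r'\|_\Pi\ge4\kappa$. Any evaluator has the same expected error against $r$ and $r'$, so the triangle inequality gives $E_N\ge\kappa$.

**Optimization.** For each $i$, consider the contexts logged at least $m_i$ times, and average their first $m_i$ values of $ay$. Let $S_i$ contain the $s_i$ contexts with the largest averages, padded arbitrarily if there are too few.

Fix any reward model. Let $q_i$ be the $s_i$-th largest value of $u$, and put $q_{k+1}=1$. Say that a context *passes* at scale $i$ if it is logged at least $m_i$ times and its average is at least $q_{i-1}-1/k$. By Hoeffding's inequality, an average deviates by $1/k$ in a given direction with probability at most
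$$e^{-m_i/(2k^2)}\le\frac{s_{i-1}}{kd}\le\frac12 .$$

Among the best $s_{i-1}$ contexts, the number that pass has mean at least $s_{i-1}p_i/2\ge2s_i$. Its variance is at most its mean, by negative association. So at least $s_i$ contexts pass, except with probability $2/s_i\le2/k$. By (B.2), the expected number of passing contexts with $u(x)<q_{i-1}-2/k$ is at most $p_is_{i-1}/k\le8s_i/k$. Since $|u|\le1$, it follows that
$$\mathbb E\,\frac1{s_i}\sum_{x\in S_i}u(x)\ge q_{i-1}-\frac{2+16+4}k .$$

The best average over $s_i$ contexts is at most $q_{i+1}+2/k$, again by (B.2). The sum over scales telescopes, so
$$R_n\le\frac\kappa k\sum_{i=1}^k\Big(q_{i+1}-q_{i-1}+\frac{24}k\Big)\le\frac{28\kappa}k\le\frac{28}kE_N .\qquad∎$$
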